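# Minimax rates for average treatment effects with graph-structured discrete confounding: a minimum-cost flow formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the average treatment effect when discrete covariates with arbitrary alphabet sizes follow a fixed, known directed acyclic graph. Treatment and outcome are binary and depend on their parents without restriction, and overlap is fixed. We attach a flow network to the graph, in which capacities are logarithms of alphabet sizes and crossing a collider has unit cost, and we set

$$\Lambda_n=\max_{\text{flows }f}\ \min\Big\{\frac{2^{|f|}}{n},\ 2^{-\operatorname{cost}(f)}\Big\}.$$

Assume that the unshielded colliders among the covariates all affect the treatment, or that they all affect the outcome along paths avoiding the treatment. Assume also that the covariate law is known, or that its unknown conditional probability tables have $O(n\Lambda_n+\sqrt n)$ entries. Then the minimax mean-squared risk from $n$ observations is

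$$\frac1n+\Lambda_n^2$$

up to a factor $\exp\{O(\sqrt{\log n})\}$. For a known law and $\Lambda_n<1$, the risk is of order $1/n+\Lambda_n^2\exp\{-\Theta(\sqrt{\log n})\}$. The smallest adjustment set and the smallest trek separator do not determine the rate: graphs on which both have the same order realize every exponent $2\ell/(\ell+1)$, $\ell=1,2,\dots$, in the large-alphabet term. Counterexamples show that neither the collider condition nor the restriction on unknown tables can simply be dropped.

## 1 Introduction

The cost of adjusting for one unrestricted discrete confounder is now known. With $d$ categories and fixed overlap, the minimax mean-squared risk for the average treatment effect (ATE) has order $1/n+d^2/(n\log n)^2$ when $d\lesssim n\log n$. Zeng et al. [2024] proved the lower bound, and CausalSmith [2026] constructed a matching estimator.

In applications, $d$ is usually large because many covariates have been combined into one, and the analyst often has a causal graph for those covariates. The standard use of the graph is to find a small valid adjustment set and treat its cells as the $d$ categories. This paper asks what the minimax rate is when the whole graph is used.

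Let $S$ be the covariate parents of the treatment and $T$ those of the outcome. We send flow from $S$ to $T$ along back-door paths. A covariate with $d_v$ levels can carry $\log_2d_v$ units in each direction. A collider may be crossed if it is an ancestor of both $S$ and $T$, at a cost of one per unit of flow. The quantity $\Lambda_n$ in the abstract balances the value of a flow against its cost.

Our results hold for a fixed graph under a collider condition (Assumption 3). The condition is met, for example, by every graph without instruments and by every graph in which all covariates affect the treatment. For a known covariate law and $\Lambda_n<1$, Theorem 1 gives

$$c\Big\{\frac1n+\Lambda_n^2e^{-C\sqrt{\log n}}\Big\}\ \le\ \text{minimax risk}\ \le\ C\Big\{\frac1n+\Lambda_n^2e^{-c\sqrt{\log n}}\Big\},$$

uniformly in the alphabet sizes. Theorem 2 shows that not knowing the law adds at most $CD^2(\log n)^4/n^2$ to the upper bound, where $D$ counts the entries of the covariate tables. The treatment and outcome tables are not counted in $D$ and may be far larger than the sample.

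The formula produces rates that have no counterpart for a single confounder. Theorem 3 gives graphs, indexed by $\ell$ and $q$, whose minimax risk with an unknown covariate law is

$$n^{o(1)}\left[\frac1n+\min\Big\{1,\ \Big(\frac{d^2}{n}\Big)^{2\ell/(\ell+1)},\ \frac{d^{2q+4}}{n^2}\Big\}\right].$$

The last entry of the minimum is what the best adjustment set provides, up to logarithms. The middle entry can be polynomially smaller, and its exponent depends on the number $\ell$ of colliders on a back-door path.

The lower bound turns a flow into a covariate law. Under that law, the parents of the treatment and the parents of the outcome share about $|f|$ random bits on an event of probability $2^{-\operatorname{cost}(f)}$. The upper bound uses the dual of the flow problem to bound the upper tail of the density ratio between the two parent sets, for every law on the graph. A weighting estimator converts this tail bound into a risk bound.

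Section 2 discusses earlier work. Section 3 defines the model, the network and the estimator. Section 4 states the results, and Section 5 interprets them. The proofs are in the appendices.

## 2 Related work

Robins and Ritov [1997] showed that unrestricted adjustment obstructs uniform inference when the propensity score is unknown. Zeng et al. [2024] and CausalSmith [2026] quantified this obstruction for one discrete confounder, which is the one-vertex case of our model. Zeng et al. also considered a known covariate distribution and gave a negative result for the ATE. Both papers draw on polynomial approximation and moment matching for large alphabets [Jiao et al., 2015, Wu and Yang, 2016], as does the last step of our lower bound.

Graphical work on adjustment identifies valid sets [Pearl, 2009] and ranks them by asymptotic variance [Rotnitzky and Smucler, 2020, Henckel et al., 2022]. Smucler and Rotnitzky [2022] find minimum-cost adjustment sets by a maximum-flow computation. Their flow selects a set of covariates, whereas ours determines a minimax rate over all estimators. In finite samples, Choo et al. [2024] give bounds that scale with the number of cells of an adjustment set. Bhattacharyya et al. [2020] learn interventional distributions when every vertex has bounded in-degree, under a strong positivity condition.

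The zero-cost part of our network is the doubled graph that Sullivant et al. [2010] introduced to characterize Gaussian covariance ranks by trek separation. Our examples are related to their spider graphs. The costly arcs, and their connection with estimation accuracy, are the new ingredient.

Two further ideas are borrowed. The lower bound uses linear network coding for two receivers [Ahlswede et al., 2000, Jaggi et al., 2005] to create a common variable in the sense of Gács and Körner [1973]. The estimator expands a reciprocal as a geometric series and estimates each power by a product of independent averages. This classical device is related to higher-order influence functions [Robins et al., 2008] and to the polynomial branch of the estimator of CausalSmith [2026].

## 3 Setup and assumptions

Let $G$ be a directed acyclic graph on a set $V$ of $N$ covariates. Covariate $X_v$ has $d_v\ge2$ levels, and $d_U=\prod_{v\in U}d_v$ for $U\subseteq V$. Write $\mathrm{pa}(v)$ for the parents of $v$, $F_v=\{v\}\cup\mathrm{pa}(v)$ for its family, and $\mathrm{an}(U)$ for $U$ together with its ancestors.

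Fix nonempty sets $S,T\subseteq V$, which may overlap. Covariates that are ancestors of neither set play no role, so we take $V=\mathrm{an}(S)\cup\mathrm{an}(T)$. Put

$$V_{\mathrm c}=\mathrm{an}(S)\cap\mathrm{an}(T),\qquad D=\sum_{v\in V}d_{F_v}.$$

The positive constants $c,C,n_0$, and those implicit in $O(\cdot)$, depend only on $N$ and the overlap level $\epsilon$. They may change between occurrences.

**Assumption 1** (Graphical model). *The observations $(X_i,A_i,Y_i)$, $1\le i\le n$, are iid, with $A$ and $Y$ binary. The covariate law is $p(x)=\prod_vp_v(x_v\mid x_{\mathrm{pa}(v)})$, and*

$$P(A=1\mid X)=\pi(X_S),\qquad P(Y=1\mid A=a,X)=\mu_a(X_T).$$

**Assumption 2** (Fixed overlap). *For a fixed $\epsilon\in(0,1/2)$, $\epsilon\le\pi\le1-\epsilon$.*

There is no other restriction on the tables $p_v$, $\pi$ and $\mu_a$.

**Definition 1** (Target and risks). *The target is $\tau=\mathbb E[\mu_1(X_T)-\mu_0(X_T)]$. The minimax risks with unknown and with known covariate law are*

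$$\mathsf R_n=\inf_{\hat\tau}\sup_{p,\pi,\mu}\mathbb E(\hat\tau-\tau)^2,\qquad \mathsf R_n^\circ=\sup_p\inf_{\hat\tau}\sup_{\pi,\mu}\mathbb E(\hat\tau-\tau)^2 .$$

Under consistency and conditional exchangeability, $\tau$ is the ATE. Clearly $\mathsf R_n^\circ\le\mathsf R_n\le1$.

A *collider* will mean a vertex of $G$ with two nonadjacent parents.

**Assumption 3** (Collider condition). *Either every collider lies in $\mathrm{an}(S)$, or every collider lies in $\mathrm{an}(T)$.*

The condition fails only if one collider is a pure instrument and another is a pure outcome predictor.

**Definition 2** (Confounding network). *The network has a source $\mathsf s$, a sink $\mathsf t$, and four nodes $v^0,v^1,v^2,v^3$ for each $v\in V$. Its arcs are as follows.*

| Arc | Present for | Capacity | Cost |
|---|---|---|---|
| $v^0\to v^1$ and $v^2\to v^3$ | $v\in V$ | $\log_2d_v$ | 0 |
| $v^1\to v^2$ | $v\in V$ | $\infty$ | 0 |
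| $v^1\to u^0$ and $u^3\to v^2$ | edges $u\to v$ of $G$ | $\infty$ | 0 |
| $\mathsf s\to v^0$ | $v\in S$ | $\infty$ | 0 |
| $v^3\to\mathsf t$ | $v\in T$ | $\infty$ | 0 |
| $v^2\to v^1$ (a *turn*) | $v\in V_{\mathrm c}$ | $\infty$ | 1 |

*A flow $f$ puts nonnegative weights on simple paths from $\mathsf s$ to $\mathsf t$, subject to the capacities. Its value $|f|$ is the total weight, and $\operatorname{cost}(f)$ is the weighted number of turns.*

A path climbs against the arrows of $G$ through nodes of types 0 and 1, and descends along them through nodes of types 2 and 3. To climb again it must take a turn.

**Definition 3** (Flow rate and widths). *For real $M\ge1$ and integers $\ell\ge0$,*

$$\Lambda_M=\max_f\min\{2^{|f|}/M,\ 2^{-\operatorname{cost}(f)}\},\qquad W_\ell=\max_f2^{\,\ell|f|-\operatorname{cost}(f)},\qquad W_\infty=\max_f2^{|f|}.$$

The logarithm of each quantity is the value of a linear program of size polynomial in $N$. Paths without turns are treks, and they suffice to attain $W_1$. By max-flow min-cut, $W_1$ is therefore the least value of $d_Ud_{U'}$ over pairs $(U,U')$ that trek-separate $S$ from $T$. In particular, $\Lambda_n\ge\min\{1,W_1/n\}$.

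The estimator is built from a density ratio. For a finite measure $\nu$ on the covariate space, write $\nu(s,t)$, $\nu(s)$ and $\nu(t)$ for the masses of $\{x_S=s,x_T=t\}$, $\{x_S=s\}$ and $\{x_T=t\}$. With the convention $0/0=0$, put

$$r_\nu(s,t)=\frac{\nu(s,t)}{\nu(s)\nu(t)}.$$

Because treatment depends on $X$ only through $X_S$,

$$P(A\ne a\mid X_T=t)=\mathbb E\big[\mathbf 1\{A\ne a\}\,r_p(X_S,t)\big].\tag{1}$$

Thus the propensity score given $X_T=t$ can be estimated even when $t$ is never repeated in the sample.

**Definition 4** (Series-weighted estimator). *Let $n\ge n_0$, $L=\log n$, $J=\lceil\sqrt L\rceil$ and $B=\lceil L^2\rceil$. Take disjoint sample blocks $I_{-2},I_{-1},I_0$ of size $m_0=\lfloor n/4\rfloor$, and $I_b$ of size $m_b=\lfloor n/(8b^2)\rfloor$ for $1\le b\le B$. Define the caps*

$$M_b=ne^{J/4}\quad(b\le J),\qquad M_b=n/L^5\quad(b>J).$$

*Choose a kernel $\kappa$ as follows.*

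- *If $p$ is known, let $\kappa(x,x')=r_p(x_S,x'_T)$.*
- *If $p$ is unknown, let $\mathcal X_0$ be the set of $x$ whose family patterns $x_{F_v}$ each occur at least $L^2$ times in $I_{-2}$. Let $\hat p_v$ be the empirical conditional tables from $I_{-1}$, and put $\nu=\mathbf 1_{\mathcal X_0}\prod_v\hat p_v$. Let $\kappa(x,x')=\mathbf 1\{x,x'\in\mathcal X_0\}\,r_\nu(x_S,x'_T)$.*

*For $a\in\{0,1\}$, set*

$$\hat\rho_{a,b}(x)=\frac1{m_b}\sum_{i\in I_b}\mathbf 1\{A_i\ne a\}\min\{\kappa(X_i,x),M_b\},$$

$$\hat\psi_a=\frac1{m_0}\sum_{i\in I_0}\mathbf 1\{A_i=a\}Y_i\sum_{j=0}^B\prod_{b=1}^j\hat\rho_{a,b}(X_i).$$

*The estimator $\hat\tau$ is $\hat\psi_1-\hat\psi_0$ clipped to $[-1,1]$.*

The estimator uses neither $\epsilon$ nor the solution of any flow problem.

## 4 Main results

Assumptions 1 and 2 are in force throughout.

**Theorem 1** (Known covariate law). *Under Assumption 3, for all alphabet sizes and all $n\ge n_0$ with $\Lambda_n<1$,*

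$$c\Big\{\frac1n+\Lambda_n^2e^{-C\sqrt{\log n}}\Big\}\le\mathsf R_n^\circ\le C\Big\{\frac1n+\Lambda_n^2e^{-c\sqrt{\log n}}\Big\}.$$

*The estimator of Definition 4 attains the upper bound. The lower bound also holds when $\Lambda_n=1$, and it does not require Assumption 3.*

**Theorem 2** (Unknown covariate law). *Under Assumption 3, for all alphabet sizes and all $n\ge n_0$ with $\Lambda_n<1$, the estimator of Definition 4 gives*

$$\mathsf R_n\le C\Big\{\frac1n+\Lambda_n^2e^{-c\sqrt{\log n}}+\frac{D^2(\log n)^4}{n^2}\Big\}.$$

*Consequently, let $K\ge1$, and suppose that $\Lambda_n=1$ or $D\le K(n\Lambda_n+\sqrt n)$. Then*

$$c\,e^{-C\sqrt{\log n}}\le\frac{\mathsf R_n}{n^{-1}+\Lambda_n^2}\le CK^2(\log n)^4.$$

*If $D\le KW_1$, this conclusion holds for every $n\ge n_0$.*

We next evaluate the formula on a family of graphs. Fix integers $\ell,q\ge1$, and let $d\ge2$. The graph $G_{\ell,q}$ has

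- an isolated vertex $z$ with $d^2$ levels;
- roots $u_{i,j}$ with $d$ levels, for $1\le i\le q$ and $0\le j\le\ell$;
- binary vertices $w_{i,j}$ with edges $u_{i,j-1}\to w_{i,j}\leftarrow u_{i,j}$, for $1\le i\le q$ and $1\le j\le\ell$.

The binary vertices are also joined in lexicographic order into one directed path, ending at $w_*=w_{q,\ell}$. Take

$$S=\{z,w_*,u_{1,0},\dots,u_{q,0}\},\qquad T=\{z,w_*,u_{1,\ell},\dots,u_{q,\ell}\}.$$

Thus $q$ zigzags, each with $\ell$ colliders, connect the treatment to the outcome, and a binary summary of the colliders affects both.

**Theorem 3** (A hierarchy of rates). *For $G_{\ell,q}$, uniformly in $d\ge2$, both $\mathsf R_n$ and $\mathsf R_n^\circ$ equal*

$$e^{O(\sqrt{\log n})}\left[\frac1n+\min\Big\{1,\ \Big(\frac{d^2}{n}\Big)^{2\ell/(\ell+1)},\ \frac{d^{2q+4}}{n^2}\Big\}\right].$$

*For every $\ell$, the smallest back-door adjustment set has $2d^{q+2}$ cells, and $W_1\asymp d^2$.*

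For $\ell,q\ge2$, the risk reaches $n^{-1+o(1)}$ at sample size about $d^{4\ell/(\ell-1)}$, whatever the value of $q$. Applying the one-confounder theorem to the smallest adjustment set gives that rate only from about $d^{2q+4}$ observations.

**Proposition 1** (The restrictions cannot be dropped).

- *(a) There is a five-vertex graph, violating Assumption 3, and a sequence of alphabet and sample sizes along which $\Lambda_n\le16n^{-2/3}$ but $\mathsf R_n^\circ\ge n^{-2/3-o(1)}$.*
- *(b) There is a three-vertex graph, satisfying Assumption 3, and a sequence of alphabet sizes along which $\Lambda_n\le2n^{-1/2}$ and $\mathsf R_n^\circ\le C/n$, but $\mathsf R_n\ge c$.*

## 5 Discussion and extensions

The formula can be read as an effective number of categories that depends on the desired accuracy. For $0<\delta<1$, put

$$d_{\mathrm{eff}}(\delta)=\max\{2^{|f|}:\operatorname{cost}(f)\le\log_2(1/\delta)\}.$$

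Then $\Lambda_n\le\delta$ exactly when $n\ge d_{\mathrm{eff}}(\delta)/\delta$. For one confounder, $d_{\mathrm{eff}}(\delta)=d$ at every accuracy. For a general graph, it increases from $W_1$ to $W_\infty$ as $\delta$ decreases.

The reason is that a collider can signal a rare coincidence between its parents. On that event, the treatment and the outcome share more categories than they can share across the whole population. Each additional shared bit that passes through a collider halves the probability of the event. An event of probability well below $\delta$ can be ignored at accuracy $\delta$, and this gives the budget $\log_2(1/\delta)$.

**Limitations and future work.** The graph is known, the covariates precede treatment, and the constants depend on the number of vertices. We do not determine the constant multiplying $\sqrt{\log n}$ in Theorem 1. For an unknown law, the general conclusion of Theorem 2 is sharp only up to a subpolynomial factor, so in the one-vertex case it does not recover the exact logarithm of CausalSmith [2026]. We do not give the rate for graphs that violate Assumption 3, or for unknown laws with large tables. Proposition 1 shows that a different formula is needed in both cases.

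# Appendices

## A Proofs and auxiliary lemmas

We use three standard facts about networks with nonnegative integer costs [Ahuja et al., 1993, Chapter 9].

- **(F1)** The least cost of a flow of value $x$ is convex and piecewise linear in $x$. Each slope is the cost of a simple augmenting path in a residual network.
- **(F2)** For an integer $\ell\ge1$, the maximum of $\ell|f|-\operatorname{cost}(f)$ equals the minimum of $\sum\mathrm{capacity}\cdot(\lambda(\mathrm{head})-\lambda(\mathrm{tail}))_+$, summed over arcs of finite capacity. The minimum is over node labels $\lambda\in\{0,\dots,\ell\}$ with $\lambda(\mathsf s)=0$, $\lambda(\mathsf t)=\ell$, and $\lambda(\mathrm{head})\le\lambda(\mathrm{tail})+\mathrm{cost}$ on arcs of infinite capacity. This is linear programming duality with integer potentials, clipped to $[0,\ell]$.
- **(F3)** With integer capacities, the least cost at any feasible integer value is attained by a flow with integer weights.

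**Lemma 1** (Dual form of the rate). *For $M\ge1$,*

$$\Lambda_M=\min\Big\{1,\ \frac{W_\infty}{M},\ \min_{1\le\ell\le N}\Big(\frac{W_\ell}{M^\ell}\Big)^{1/(\ell+1)}\Big\}.$$

*If $\Lambda_n<1$ and $M\ge n$, then $\Lambda_M\le(n/M)^{1/2}\Lambda_n$.*

*Proof.* The inequality $\le$ follows from $\min\{a,b\}\le a^\theta b^{1-\theta}$ for $0\le\theta\le1$.

For the converse, let $h(x)$ be the least cost at value $x\in[0,x_*]$, where $x_*=\log_2W_\infty$. The function $h$ is nondecreasing and there are at most $N$ turns. By (F1), its slopes therefore lie in $\{0,\dots,N\}$.

If $x_*+h(x_*)\le\log_2M$, a cheapest maximum flow gives $\Lambda_M\ge W_\infty/M$. Otherwise, choose $x<x_*$ with $x+h(x)=\log_2M$, and let $\ell$ be the right slope at $x$. Convexity gives $\log_2W_\ell=\ell x-h(x)$, so

$$(W_\ell/M^\ell)^{1/(\ell+1)}=2^{-h(x)}=2^x/M\le\Lambda_M.$$

For $\ell=0$ the left side is 1. This proves the formula.

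Every term other than the constant 1 decreases at least as fast as $M^{-1/2}$, which gives the last claim. ∎

**Lemma 2** (Redundant turns). *If every collider lies in $\mathrm{an}(S)$, then adding turns at all vertices of $\mathrm{an}(T)$ leaves every $W_\ell$ unchanged.*

*Proof.* Fix a simple path in the enlarged network. Among the paths that cost no more and use only finite-capacity arcs of the given path, take one with the fewest arcs. It suffices to show that this path uses no added turn.

Suppose it turns at $v\in\mathrm{an}(T)\setminus\mathrm{an}(S)$. Since it is simple, it contains a segment

$$u^2\to u^3\to v^2\to v^1\to w^0\to w^1$$

with $u,w\in\mathrm{pa}(v)\subseteq\mathrm{an}(T)$. The vertex $v$ is not a collider, so $u$ and $w$ are equal or adjacent. Replace the segment by

- $u^2\to u^1$, if $u=w$;
- $u^2\to u^3\to w^2\to w^1$, if $u\to w$;
- $u^2\to u^1\to w^0\to w^1$, if $w\to u$.

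Each replacement is shorter, has the same cost, and uses no new finite-capacity arc. Deleting any loops gives a contradiction. ∎

The next lemma is the main step of the upper bound. Define

$$\mathcal I_M(p)=\mathbb E\min\{1,\ r_p(X_S,X_T)/M\}.$$

**Lemma 3** (Tail of the density ratio). *Under Assumption 3, for every covariate law $p$ on $G$, every integer $\ell\ge1$ and every $M\ge3$,*

$$\mathcal I_M(p)\le2(\ell+1)\Big(\frac{W_\ell}{M^\ell}\Big)^{1/(\ell+1)}.$$

*Consequently, $\mathcal I_M(p)\le C\Lambda_M\log M$.*

*Proof.* Reversing all arcs and renaming $v^j$ as $v^{3-j}$ exchanges the roles of $S$ and $T$. The quantity $\mathcal I_M$ is also symmetric. We may therefore assume that every collider lies in $\mathrm{an}(S)$.

Put $V'=\mathrm{an}(T)$ and $V''=V\setminus V'$. We repeatedly use one observation: for any $U\subseteq V$, the product $\prod_{v\in U}p_v$ sums to one over $x_U$ when the other coordinates are fixed.

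*Step 1: labels.* Apply (F2) to the enlarged network of Lemma 2. We may lower $\lambda(v^0)$ to $\lambda(v^1)$ when it is larger, and raise $\lambda(v^3)$ to $\lambda(v^2)$ when it is smaller. This changes neither feasibility nor the objective. The resulting labels satisfy

$$\lambda(u^0)\le\lambda(v^1),\quad\lambda(v^2)\le\lambda(u^3)\qquad(v\in V,\ u\in F_v),\tag{2}$$

$$\lambda(v^1)-\lambda(v^2)\in\{0,1\}\qquad(v\in V').\tag{3}$$

Also $\lambda(v^0)=0$ on $S$, $\lambda(v^3)=\ell$ on $T$, and

$$W_\ell=\prod_vd_v^{\,y_v},\qquad y_v=\{\lambda(v^1)-\lambda(v^0)\}+\{\lambda(v^3)-\lambda(v^2)\}.$$

For $0\le i\le\ell$, define

$$V_i^-=\{v\in V':\lambda(v^0)\le i\},\qquad V_i^+=\{v\in V':\lambda(v^3)\ge i\},$$

$$U_i=V_i^-\cap V_i^+,\qquad Z_i=X_{U_i},\qquad \Gamma_i=\{v\in V'':\lambda(v^0)\le i<\lambda(v^1)\}.$$

Note that $T\subseteq U_\ell$, and that $U_j\subseteq V_i^+$ for $j\ge i$.

*Step 2: each slice controls $X_S$.* We claim that for $i<\ell$ there is a kernel $H_i\ge0$ such that

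$$P(X_S=s\mid Z_i,\dots,Z_\ell)\le H_i(s\mid Z_i),\qquad\sum_sH_i(s\mid Z_i)=d_{\Gamma_i}.\tag{4}$$

The set $V'$ is ancestral, so $p(x_{V'})=\prod_{v\in V'}p_v$. Let $v\in V'$. If $\lambda(v^1)\le i$, then $F_v\subseteq V_i^-$ by (2). Otherwise $\lambda(v^2)\ge i$ by (3), and $F_v\subseteq V_i^+$ by (2). Hence

$$X_{V_i^-}\perp X_{V_i^+}\mid Z_i.\tag{5}$$

Let $\Delta_i=\{v\in V'':\lambda(v^1)\le i\}$. The union $V_i^-\cup\Gamma_i\cup\Delta_i$ equals $\{v\in V:\lambda(v^0)\le i\}$. It therefore contains $S$ and the family of every vertex in $\Delta_i$.

In $p(x_{V''}\mid x_{V'})=\prod_{v\in V''}p_v$, bound the factors indexed by $\Gamma_i$ by one, and sum out $V''\setminus(\Gamma_i\cup\Delta_i)$. This gives

$$p(x_{\Gamma_i\cup\Delta_i}\mid x_{V'})\le\prod_{v\in\Delta_i}p_v.$$

The right side depends on $x_{V'}$ only through $x_{V_i^-}$, and its sum over $x_{\Gamma_i\cup\Delta_i}$ is $d_{\Gamma_i}$. Thus $P(X_S=\cdot\mid X_{V'})$ is dominated by a measure of mass $d_{\Gamma_i}$ that depends only on $X_{V_i^-}$. Taking conditional expectations and using (5) proves (4).

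*Step 3: a product bound for the slices.* Call $v\in V'$ *anchored at $i$* if $\lambda(v^1)=\lambda(v^2)=i$. In that case $F_v\subseteq U_i$ by (2). Therefore

$$Q_i(x_{U_i})=\prod_{v\text{ anchored at }i}p_v\ \prod_{\text{other }v\in U_i}d_v^{-1}$$

is a probability mass function.

A vertex $v\in V'$ lies in $\lambda(v^3)-\lambda(v^0)+1$ of the sets $U_i$. By (3), this number is $y_v+1$ if $v$ is anchored and $y_v$ otherwise. Hence

$$\prod_{i=0}^\ell Q_i(Z_i)=\prod_{v\text{ anchored}}p_v\ \prod_{v\in V'}d_v^{-y_v}.$$

Now start from $\prod_{v\in V'}p_v$, bound the factors of unanchored vertices in $\bigcup_iU_i$ by one, and sum out the vertices outside $\bigcup_iU_i$. This shows that $p(Z_0,\dots,Z_\ell)\le\prod_{v\text{ anchored}}p_v$. Also, $\prod_{i<\ell}d_{\Gamma_i}\le\prod_{v\in V''}d_v^{y_v}$. Combining these facts,

$$p(Z_0,\dots,Z_\ell)\prod_{i<\ell}d_{\Gamma_i}\le W_\ell\prod_{i=0}^\ell Q_i(Z_i).\tag{6}$$

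*Step 4: some slice is a bottleneck.* Fix $k>0$ and put $\zeta=W_\ell/k^\ell$. The event $\mathcal B=\{p(Z_\ell)<\zeta Q_\ell(Z_\ell)\}$ has probability at most $\zeta$. Outside $\mathcal B$, the chain rule and (6) give

$$\prod_{i<\ell}\frac{d_{\Gamma_i}\,p(Z_i\mid Z_{i+1},\dots,Z_\ell)}{Q_i(Z_i)}\le k^\ell.$$

So at least one factor is at most $k$. Let $\mathcal A_i$ be the event that the $i$th factor is at most $k$. It is determined by $Z_i,\dots,Z_\ell$, and (4) yields

$$P(X_S=s,\mathcal A_i\mid Z_{i+1},\dots,Z_\ell)\le\frac{k}{d_{\Gamma_i}}\sum_{z}Q_i(z)H_i(s\mid z)=:g_i(s),$$

where $z$ ranges over the support of $Z_i$. The function $g=\sum_{i<\ell}g_i$ has total mass at most $\ell k$. Since $X_T$ is a function of $Z_\ell$,

$$p(s,t)\le p(t)g(s)+P(X_S=s,X_T=t,\mathcal B).$$

If $p(s,t)\le2p(t)g(s)$, then $r_p(s,t)\le2g(s)/p(s)$. Such pairs contribute at most $2\ell k/M$ to $\mathcal I_M(p)$. All other pairs satisfy $p(s,t)\le2P(X_S=s,X_T=t,\mathcal B)$, so they contribute at most $2\zeta$. The choice $k=(MW_\ell)^{1/(\ell+1)}$ proves the first claim.

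For the second claim, compare with each term in Lemma 1. We have $\mathcal I_M\le1$, and the terms with $\ell\le N$ have just been treated. For the remaining term, take $\ell=\lceil\log M\rceil$. Since $W_\ell\le W_\infty^\ell$ and $W_\infty\ge1$, we have $(W_\ell/M^\ell)^{1/(\ell+1)}\le eW_\infty/M$. ∎

The next two lemmas analyze the estimator. In them, $X'$ is an independent copy of $X$.

**Lemma 4** (Risk for a fixed kernel). *Let $\kappa\ge0$ be deterministic, with $\mathbb E\kappa(X,x)\le1+\epsilon/2$ and $\mathbb E\kappa(x,X')\le1+\epsilon/2$ for all $x$. Define*

$$\mathcal I^\kappa_M=\mathbb E\big[\kappa(X,X')\min\{1,\kappa(X,X')/M\}\big],$$

$$\rho_a(x)=\mathbb E[\mathbf 1\{A\ne a\}\kappa(X,x)],\qquad\psi_a^\kappa=\mathbb E\frac{\mathbf 1\{A=a\}Y}{1-\rho_a(X)}.$$

*Then, for $n\ge n_0$,*

$$\mathbb E(\hat\psi_a-\psi_a^\kappa)^2\le C\big\{n^{-1}+(\mathcal I^\kappa_{M_1})^2+e^{-cJ}(\mathcal I^\kappa_n)^2\big\}.$$

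*Proof.* Suppress $a$, and put $\gamma=1-\epsilon/2$ and $\rho^{(b)}=\mathbb E\hat\rho_b$. Overlap gives $0\le\rho^{(b)}\le\rho\le(1-\epsilon)(1+\epsilon/2)\le\gamma$.

*Bias.* We have

$$0\le\rho^j-\prod_{b\le j}\rho^{(b)}\le\gamma^{j-1}\sum_{b\le j}(\rho-\rho^{(b)}),\qquad \mathbb E(\rho-\rho^{(b)})(X')\le\mathbb E(\kappa-M_b)_+\le\mathcal I^\kappa_{M_b}.$$

For $b>J$, $\mathcal I^\kappa_{M_b}\le L^5\mathcal I^\kappa_n$. Summing over $j$ gives

$$|\mathbb E\hat\psi-\psi^\kappa|\le C\{\mathcal I^\kappa_{M_1}+\gamma^JL^5\mathcal I^\kappa_n+\gamma^B\}.$$

For large $n$, $\gamma^JL^5\le e^{-cJ}$ and $\gamma^B\le1/n$.

*Variance.* Let $\omega_b(x,y)=\operatorname{Cov}(\hat\rho_b(x),\hat\rho_b(y))$ and

$$v_b(x)=m_b^{-1}\,\mathbb E\big[\min\{\kappa(X,x),M_b\}^2\big]\le2M_b/m_b.$$

Then $|\omega_b(x,y)|\le\sqrt{v_b(x)v_b(y)}$, and

$$\mathbb E|\omega_b(x,X')|\le m_b^{-1}\big\{\mathbb E[\kappa(X,x)\kappa(X,X')]+1\big\}\le3/m_b.\tag{7}$$

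Let $\mathcal H$ be the set of $x$ with $v_b(x)\le\gamma-\gamma^2$ for all $b$. For large $n$, this inequality holds everywhere when $b>J$, because $M_b/m_b=O(1/L)$. For $b\le J$, we have $\gamma^2+v_b\le\gamma\Theta$ with $\Theta=64J^2e^{J/4}$.

Since $\mathbb Ev_b(X')\le(M_b/m_b)\mathcal I^\kappa_{M_b}$, Markov's inequality gives

$$p(\mathcal H^c)\le CJ\Theta\,\mathcal I^\kappa_{M_1}.$$

Let $(\mathcal A,\theta)$ be either $(\mathcal H,1)$ or $(\mathcal H^c,\Theta^J)$, and put $\Pi_j=\prod_{b\le j}\hat\rho_b$. The blocks are independent, so

$$\mathbb E[\Pi_j(x)\Pi_j(y)]=\prod_{b\le j}\{\rho^{(b)}(x)\rho^{(b)}(y)+\omega_b(x,y)\}.$$

Bounding this product and telescoping it gives, for $x,y\in\mathcal A$,

$$\mathbb E\Pi_j(x)^2\le\theta\gamma^j,\qquad|\operatorname{Cov}(\Pi_j(x),\Pi_j(y))|\le\theta\gamma^{j-1}\sum_{b\le j}|\omega_b(x,y)|.$$

By the law of total variance and (7),

$$\operatorname{Var}\Big[\frac1{m_0}\sum_{i\in I_0}\mathbf 1\{A_i=a,X_i\in\mathcal A\}Y_i\Pi_j(X_i)\Big]\le\theta\,p(\mathcal A)\Big\{\frac{\gamma^j}{m_0}+\gamma^{j-1}\sum_{b\le j}\frac3{m_b}\Big\}.$$

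The right side is at most $C\theta\,p(\mathcal A)(1+j)^3\gamma^j/n$. Summing standard deviations over $j$ and the two choices of $\mathcal A$ yields

$$\operatorname{Var}\hat\psi\le\frac Cn\big\{1+J\Theta^{J+1}\mathcal I^\kappa_{M_1}\big\}.$$

Finally, $J\Theta^{J+1}=n^{1/4+o(1)}\le\sqrt n$ for large $n$, and $2n^{-1/2}\mathcal I^\kappa_{M_1}\le n^{-1}+(\mathcal I^\kappa_{M_1})^2$. ∎

**Lemma 5** (The fitted kernel). *Suppose that $D\le n$ and $n\ge n_0$, and let $\kappa$ be the unknown-law kernel of Definition 4. There is an event $\mathcal G$, determined by $I_{-2}\cup I_{-1}$, with $P(\mathcal G^c)\le2/n$ and the following properties. On $\mathcal G$, the kernel satisfies the hypotheses of Lemma 4, and*

$$\mathcal I^\kappa_M\le C\{\mathcal I_M(p)+DL^2/n\}\quad\text{for all }M.$$

*Moreover,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\{\psi_a^\kappa-\mathbb E\mu_a(X_T)\}^2\big]\le C\{n^{-1}+D^2L^4/n^2\}.$$

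*Proof.* *The event.* Apply Chernoff bounds to the $D$ family patterns in $I_{-2}$. With probability at least $1-1/n$, every pattern seen at least $L^2$ times has mass at least $L^2/(8m_0)$, and every other pattern has mass at most $2L^2/m_0$. Condition on such a realization. Then

$$p(\mathcal X_0^c)\le2DL^2/m_0.$$

Let $F$ range over the $2N$ sets $F_v$ and $\mathrm{pa}(v)$. For $x\in\mathcal X_0$, put $\alpha_F(x)=\hat p(x_F)/p(x_F)-1$, where $\hat p$ denotes frequencies in $I_{-1}$. A second Chernoff bound shows that, with probability at least $1-4/n^2$,

$$\alpha_F(x)^2\le\frac{9L}{m_0\,p(x_F)}\le\frac{72}L\qquad\text{for all }F\text{ and all }x\in\mathcal X_0.$$

Let $\mathcal G$ be the intersection of the two events, and work on $\mathcal G$.

Put $\bar p=p\mathbf 1_{\mathcal X_0}$. Write $\bar{\mathbb E}$ for integration and conditional expectation under $\bar p$. Then $\nu=(1+\varphi)\bar p$, where

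$$\varphi=\prod_v\frac{1+\alpha_{F_v}}{1+\alpha_{\mathrm{pa}(v)}}-1=\sum_v(\alpha_{F_v}-\alpha_{\mathrm{pa}(v)})+O\Big(\sum_F\alpha_F^2\Big).\tag{8}$$

In particular, $\sup|\varphi|=O(L^{-1/2})$ and $\bar{\mathbb E}\varphi^2\le C\sum_F\bar{\mathbb E}\alpha_F^2\le CDL/n$.

*The kernel.* For large $n$, $r_\nu\le(1+\epsilon/2)r_{\bar p}$. Both $\sum_s\bar p(s)r_{\bar p}(s,t)$ and $\sum_t\bar p(t)r_{\bar p}(s,t)$ are at most one. This gives the hypotheses of Lemma 4.

We have $r_{\bar p}\le4r_p$ unless $\bar p(s)<p(s)/2$ or $\bar p(t)<p(t)/2$. Each of these exceptional sets has $\bar p$-mass at most $p(\mathcal X_0^c)$. Hence

$$\mathcal I^\kappa_M\le C\,\bar{\mathbb E}\min\{1,r_{\bar p}/M\}\le C\{\mathcal I_M(p)+p(\mathcal X_0^c)\}.$$

*The target.* Put $e=P(A\ne a\mid X_S)$ and $\bar\rho=\bar{\mathbb E}[e\mid X_T]\le1-\epsilon$. Also put $\varphi_S=\bar{\mathbb E}[\varphi\mid X_S]$ and $\varphi_T=\bar{\mathbb E}[\varphi\mid X_T]$. Outside $\mathcal X_0$ we have $\rho_a=0$. On $\mathcal X_0$,

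$$\begin{aligned}\rho_a&=\frac1{1+\varphi_T}\,\bar{\mathbb E}\Big[e\,\frac{1+\varphi}{1+\varphi_S}\,\Big|\,X_T\Big]\\&=\bar\rho+\bar{\mathbb E}[e(\varphi-\varphi_S)\mid X_T]-\bar\rho\,\varphi_T+O\big(\bar{\mathbb E}[\varphi^2+\varphi_S^2\mid X_T]\big).\end{aligned}$$

Also,

$$\psi_a^\kappa=\bar{\mathbb E}\Big[\mu_a\frac{1-\bar\rho}{1-\rho_a}\Big]+O(p(\mathcal X_0^c)).$$

Expand the quotient, and use $\bar{\mathbb E}\varphi_S^2\le\bar{\mathbb E}\varphi^2$. With $g=\mu_a/(1-\bar\rho)$, this gives

$$\psi_a^\kappa-\mathbb E\mu_a(X_T)=\bar{\mathbb E}[\varphi u]+O(DL^2/n),\qquad u=ge-\bar{\mathbb E}[ge\mid X_S]-g\bar\rho.$$

The function $u$ is bounded by $3/\epsilon$ and does not depend on $I_{-1}$. By (8), $\bar{\mathbb E}[\varphi u]$ differs by $O(DL/n)$ from a signed sum of the $2N$ terms

$$\bar{\mathbb E}[\alpha_Fu]=\sum_{x_F}\{\hat p(x_F)-p(x_F)\}\,\mathbb E[\mathbf 1_{\mathcal X_0}u\mid X_F=x_F].$$

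Given $I_{-2}$, each term is a centered average of $m_0$ bounded iid variables, so its second moment is at most $C/n$. ∎

The last two lemmas give the lower bound. A *common label with parameters $(K,\eta)$* is a random variable $Z\in\{0,\dots,K\}$ with two properties. It is almost surely a function of $X_S$ and almost surely a function of $X_T$. It satisfies $P(Z=z)=\eta/K$ for $1\le z\le K$.

**Lemma 6** (From a flow to a common label). *Let $f$ be a flow with $k:=\lfloor|f|\rfloor-4N\ge1$. For every $0<\eta\le2^{-\operatorname{cost}(f)}$, some covariate law on $G$ has a common label with parameters $(2^k,\eta)$.*

*Proof.* *Step 1: rounding.* Lower each finite capacity to $b_v=\lfloor\log_2d_v\rfloor-1\ge0$. Removing at most two units of flow at each of the $2N$ finite-capacity arcs makes $f$ feasible again, without increasing its cost. By (F3), there are $k$ simple paths, repetitions allowed, that respect the capacities $b_v$ and take $h\le\operatorname{cost}(f)$ turns in total.

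Cut these paths at their turns, obtaining $m=k+h$ pieces. Because the paths are simple, a turn at $w$ is entered from a parent of $w$ and left toward a parent of $w$. Each piece therefore passes through $v^0\to v^1\to v^2\to v^3$ at a unique *top* vertex $v$, and it describes two directed paths of $G$ that start at $v$:

- a left path, ending in $S$ or at a parent of the vertex of the preceding turn;
- a right path, ending in $T$ or at a parent of the vertex of the following turn.

Each vertex $u$ lies on at most $b_u$ left paths and at most $b_u$ right paths. Every top lies in $V_{\mathrm c}$, so $V_{\mathrm c}$ is nonempty.

*Step 2: a linear code.* Give each vertex $v$ a total of $b_v$ *data bits*. Attach a *seed* to the top of each piece, and attach a *check bit* to $w$ for each turn taken at $w$. The seeds form a uniform vector $\xi\in\mathbb F_2^m$. The data and check bits of a vertex may read the data bits of its parents. Its data bits may also read its own seeds.

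Assign distinct data bits to the left paths through each vertex. This gives $m$ disjoint paths from the seeds, ending at the $h$ check bits and at $k$ data bits in $S$. In the same way, the right paths give a second system of $m$ disjoint paths, ending at the same check bits and at $k$ data bits in $T$.

Following Jaggi et al. [2005], assign a linear form in $\xi$ to each bit, in topological order. We maintain the following invariant for each system: the forms at the most recently processed nodes of its $m$ paths are a basis. The invariant holds initially, when those nodes are the seeds.

A bit on no path receives the zero form. A bit in only one system copies its predecessor in that system. Now consider a bit in both systems, whose predecessors carry the forms $\alpha$ and $\beta$. Let $H_1\not\ni\alpha$ and $H_2\not\ni\beta$ be the spans of the other $m-1$ current forms in the two systems. Assign $\alpha$ if $\alpha\notin H_2$. Otherwise assign $\beta$ if $\beta\notin H_1$. In the remaining case assign $\alpha+\beta$. The assigned form lies outside $H_1\cup H_2$, so the invariant is preserved.

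At the end, the check bits together with the data bits in $S$ determine $\xi$, and the same is true for $T$. The check forms are linearly independent. They therefore all vanish with probability $2^{-h}$, and on that event $\xi$ is uniform on a subspace with $2^k$ elements.

*Step 3: announcing the event.* The check bits are not stored. Instead, each vertex stores one *flag*, equal to one exactly when all its parents' flags equal one and all its own check bits vanish. At one vertex of $V_{\mathrm c}$, multiply the flag by an independent Bernoulli variable with mean $\eta2^h\le1$.

Let $X_v$ consist of the data bits and the flag of $v$. It takes at most $2^{b_v+1}\le d_v$ values. It is a function of $X_{\mathrm{pa}(v)}$ and independent noise, so the law of $X$ factorizes over $G$.

Let $\Omega$ be the event that all check bits vanish and the Bernoulli variable equals one. Then $P(\Omega)=\eta$. All of these tests take place in $V_{\mathrm c}$. Hence $\Omega$ is the event that all flags in $S$ equal one, and it is also the event that all flags in $T$ equal one. Let $Z$ be the index of $\xi$ in the subspace on $\Omega$, and let $Z=0$ otherwise. This is the required label. ∎

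**Lemma 7** (From a common label to a lower bound). *Let $K\ge n^{1/4}$ and $0<\eta_0\le1$. Suppose that for every $0<\eta\le\eta_0$, some covariate law on $G$ has a common label with parameters $(K,\eta)$. Then, for $n\ge n_0$,*

$$\mathsf R_n^\circ\ge e^{-C\sqrt{\log n}}\min\{\eta_0,K/n\}^2.$$

*Proof.* Let $J=\lceil\sqrt{\log n}\rceil$, and fix the covariate law corresponding to $\eta=\frac14e^{-J}\min\{\eta_0,K/n\}$.

For $0\le j\le J$, put $\pi_j=\epsilon+j(1-2\epsilon)/J$ and $\sigma_j=\prod_{i\ne j}\pi_i/(\pi_i-\pi_j)$. By Lagrange interpolation, $\sum_j\sigma_jQ(\pi_j)=Q(0)$ for every polynomial $Q$ of degree at most $J$. Furthermore,

$$\Sigma:=\sum_j|\sigma_j|\le\Big(\frac J{1-2\epsilon}\Big)^J\sum_j\frac1{j!\,(J-j)!}\le\Big(\frac{2e}{1-2\epsilon}\Big)^J.$$

Define two priors, indexed by $\omega=\pm1$. Set $\mu_0\equiv1/2$, and set $\pi=\mu_1=1/2$ on label 0. Independently for each nonzero label, draw $j$ with probability $|\sigma_j|/\Sigma$ and set

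$$\pi=\pi_j,\qquad\mu_1=(1+\omega\operatorname{sgn}\sigma_j)/2.$$

Because the label is common, these choices belong to the model.

Condition on the covariates, and consider a nonzero label with $m\le J$ observations. Fix a record of treatments and outcomes for them, with $a$ units treated. Let $\phi(\pm1)$ be the probability of the recorded treated outcomes when $\mu_1=(1\pm1)/2$. The two mixture probabilities of the record differ by

$$\frac{\phi(1)-\phi(-1)}{2^{m-a}\,\Sigma}\sum_j\sigma_j\pi_j^a(1-\pi_j)^{m-a}.$$

If $a=0$, the first factor vanishes. If $a\ge1$, the sum vanishes by interpolation. The total variation distance between the two mixtures is therefore at most the probability that some nonzero label occurs more than $J$ times. That probability is at most

$$K(n\eta/K)^{J+1}\le n\,(e^{-J}/4)^J\le1/4.$$

Under prior $\omega$, the target has mean $\omega\eta/(2\Sigma)$ and variance at most $\eta^2/(4K)$. Thus $\omega\tau\ge\eta/(4\Sigma)$ except with probability at most $4\Sigma^2/K$, which is at most $1/8$ for large $n$.

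Under one of the two priors, the sign of any given estimator fails to identify $\omega$ with probability at least $3/8$. Its error is then at least $\eta/(4\Sigma)$ with probability at least $1/4$. Hence $\mathsf R_n^\circ\ge\eta^2/(64\Sigma^2)$, and the claim follows. ∎

## B Verification note

The proofs in this paper have not been machine-checked. Their external inputs are the network-flow facts (F1)–(F3), max-flow min-cut, and standard probability inequalities. The coding step and the moment-matching step are proved in full above. No proof relies on the theorems of Zeng et al. [2024] or CausalSmith [2026].

## C Proofs of the main results

*Proof of Theorem 1.*

**1. Upper bound.** The known-law kernel satisfies the hypotheses of Lemma 4, and $\mathcal I^\kappa_M=\mathcal I_M(p)$. By (1), $1-\rho_a(X)=P(A=a\mid X_T)$, so $\psi_a^\kappa=\mathbb E\mu_a(X_T)$. Since $\Lambda_n<1$, Lemmas 1 and 3 give

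$$\mathcal I_n(p)\le CL\Lambda_n,\qquad\mathcal I_{M_1}(p)\le CLe^{-J/8}\Lambda_n.\tag{9}$$

Insert these bounds in Lemma 4 for both arms, and absorb the powers of $L$ into $e^{-c\sqrt L}$. Clipping does not increase the error.

**2. Parametric lower bound.** Take $\pi\equiv\mu_0\equiv1/2$, and let $\mu_1$ be the constant $1/2$ or $1/2+\delta$, with $\delta=1/(2\sqrt n)$. The chi-squared divergence for one observation is $2\delta^2$. For the whole sample it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. The two-point bound gives $\mathsf R_n^\circ\ge\delta^2/16=1/(64n)$. This proves the lower bound when $\Lambda_n\le n^{-1/2}$.

**3. Flow lower bound.** Suppose that $\Lambda_n>n^{-1/2}$, and let $f$ attain $\Lambda_n$. Put $K=2^{\lfloor|f|\rfloor-4N}$. For large $n$,

$$K\ge2^{-4N-1}n\Lambda_n\ge n^{1/4},\qquad 2^{-\operatorname{cost}(f)}\ge\Lambda_n.$$

Lemmas 6 and 7 give $\mathsf R_n^\circ\ge c\,e^{-C\sqrt L}\Lambda_n^2$. Combine this with Step 2. Neither lower bound uses Assumption 3 or the condition $\Lambda_n<1$. ∎

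*Proof of Theorem 2.* If $D>n$, the upper bound is immediate because the squared error is at most 4. Otherwise, condition on $I_{-2}\cup I_{-1}$ and apply Lemma 4 on the event $\mathcal G$ of Lemma 5. Together with Lemma 5 and (9), this gives the stated bound on $\mathcal G$. The complement of $\mathcal G$ contributes at most $8/n$.

For the two-sided statement, the lower bound follows from $\mathsf R_n\ge\mathsf R_n^\circ$ and Theorem 1. The upper bound follows from the first part when $\Lambda_n<1$, and from $\mathsf R_n\le1$ when $\Lambda_n=1$. Finally, $\Lambda_n\ge\min\{1,W_1/n\}$. Hence $D\le KW_1$ implies that $\Lambda_n=1$ or $D\le Kn\Lambda_n$. ∎

*Proof of Theorem 3.* Every collider lies in $\mathrm{an}(\{w_*\})$, and $w_*\in S\cap T$. So Assumption 3 holds, and every collider has a turn.

In any flow, the paths that use a finite-capacity arc of a binary vertex have total weight at most $2N$. Deleting them lowers the value by at most $2N$ and does not raise the cost. The remaining simple paths are the path through $z$, with capacity $2\log_2d$ and cost zero, and the $q$ zigzags, each with capacity $\log_2d$ and cost $\ell$. These paths share no finite-capacity arc. Therefore $W_1\asymp d^2$ and

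$$\Lambda_n\asymp\max_{1\le y\le d^q}\min\Big\{\frac{d^2y}n,\ y^{-\ell}\Big\}=\min\Big\{1,\ \Big(\frac{d^2}n\Big)^{\ell/(\ell+1)},\ \frac{d^{q+2}}n\Big\}.$$

Every covariate table has at most $4d^2$ entries, so $D\le4NW_1$. Theorems 1 and 2 now give the stated risk.

A back-door set must contain $z$ and $w_*$, which are parents of both treatment and outcome. Conditioning on $w_*$ opens every collider, so the set must also contain a root from each zigzag. It therefore has at least $2d^{q+2}$ cells. The set $S$ attains this number. ∎

*Proof of Proposition 1.*

**(a)** Take roots $z,u,w$ with $d$ levels each, and binary vertices $v,v'$, each with parents $u$ and $w$. Let $S=\{z,u,v\}$, $T=\{z,w,v'\}$ and $n=d^3$.

Neither $v$ nor $v'$ lies in $V_{\mathrm c}$. Every path other than the one through $z$ therefore uses one of the four unit-capacity arcs at $v$ and $v'$. Thus $W_\infty\le16d$ and $\Lambda_n\le16n^{-2/3}$.

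Let $X_u$ and $X_w$ be uniform, and put $X_v=X_{v'}=\mathbf 1\{X_u=X_w\}$. Reserve one level of $X_z$, and spread the remaining mass evenly over its other levels. Let $Z$ index $(X_z,X_u)$ when $X_u=X_w$ and $X_z$ is not the reserved level, and let $Z=0$ otherwise. Varying the reserved mass gives a common label with $K=d(d-1)$ and any $\eta\le1/d$. Lemma 7 yields $\mathsf R_n^\circ\ge n^{-2/3-o(1)}$.

**(b)** Take $u\to v\leftarrow w$, where $X_v\in\{-1,1\}$ and $d_u=d_w=d\ge4n^2$. Let $S=\{u,v\}$ and $T=\{w,v\}$. Every trek passes through $v$, so $W_1\le4$. Lemma 1 gives $\Lambda_n\le2n^{-1/2}$, and Theorem 1 gives $\mathsf R_n^\circ\le C/n$.

Put $\delta=1/2-\epsilon$. In both of the following hypotheses, $X_u$ and $X_w$ are uniform and $\mu_0\equiv0$.

Under the first, draw independent fair signs $\sigma(x_u)$ and $\sigma'(x_w)$ for all levels, and set

$$X_v=\sigma(X_u)\sigma'(X_w),\qquad\pi=\tfrac12+\delta X_v\sigma(X_u),\qquad\mu_1=\tfrac12\{1+\sigma'(X_w)\}.$$

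Then $|\tau-1/2|\le\delta/2$ except with probability at most $1/(d\delta^2)$, which is at most $1/8$ for large $n$.

Under the second, $X_v$ is an independent fair sign, $\pi\equiv1/2$ and $\mu_1\equiv1/2+\delta$. Then $\tau=1/2+\delta$.

When no level of $X_u$ or $X_w$ repeats, the two hypotheses give the same conditional law for the data. In both, $X_v$ is a fair sign independent of $(A,Y)$, treatment is a fair coin, and $P(Y=1\mid A=1)=1/2+\delta$. A repetition has probability at most $n^2/d\le1/4$. Thresholding an estimator at $1/2+3\delta/4$ and arguing as in Lemma 7 gives $\mathsf R_n\ge\delta^2/64$. ∎

## References

R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. *IEEE Transactions on Information Theory*, 46(4):1204–1216, 2000.

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

A. Bhattacharyya, S. Gayen, S. Kandasamy, A. Maran, and N. V. Vinodchandran. Learning and sampling of atomic interventions from observations. arXiv:2002.04232, 2020.

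CausalSmith. Sharp minimax rates for average treatment effects with discrete confounding under fixed overlap. Manuscript, August 2026.

D. Choo, C. Squires, A. Bhattacharyya, and D. Sontag. Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141, 2024.

P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2):149–162, 1973.

L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society, Series B*, 84(2):579–599, 2022.

S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen. Polynomial time algorithms for multicast network code construction. *IEEE Transactions on Information Theory*, 51(6):1973–1982, 2005.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5):2835–2885, 2015.

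J. Pearl. *Causality*, second edition. Cambridge University Press, 2009.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16(3):285–319, 1997.

J. M. Robins, L. Li, E. J. Tchetgen Tchetgen, and A. W. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. Institute of Mathematical Statistics, 2008.

A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21, 2020. arXiv:1912.00306.

E. Smucler and A. Rotnitzky. A note on efficient minimum cost adjustment sets in causal graphical models. arXiv:2201.02037, 2022.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *The Annals of Statistics*, 38(3):1665–1685, 2010.

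Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
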